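\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}

\newtheorem{ques}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp inclusion theorems for measures of dilates of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K,L\subset\R^n$, $n\ge2$, be symmetric convex bodies. Lafi and Zvavitch proved that, for a log-concave probability measure $\mu$ with density $e^{-\phi(\|x\|_L)}$, the inequality $\mu(tL)\le\mu(tK)$ for all large $t$ forces $L\subseteq K$. We find the exact dilate of $L$ that $K$ must contain when the inequality is known for one value of $t$. An asymptotically sharp version holds for every even log-concave probability density, with a superlevel set in place of $tL$. We also give necessary and sufficient conditions for the inclusion theorem in two classes of probability densities: even log-concave ones with unbounded support, and arbitrary functions of $\|x\|_L$. Finally, in the class of even, continuous, positive densities, comparing the sections of all dilates does not lower the isomorphic Busemann--Petty constant.
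\end{abstract}

\maketitle

\section{Introduction}

Throughout the paper $n\ge 2$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm in $\R^n$, $B_p^n$ for the unit ball of $\ell_p^n$, and $\Sph$ for the Euclidean unit sphere. The volume of a set $A$ is $|A|$ and its complement is $A^c$. All convex bodies below are symmetric about the origin. The norm, the support function and the radial function of such a body $L$ are $\|\cdot\|_L$, $h_L$ and $\rho_L$ (see \cite{Sch}), and
$$r(K,L)=\max\{r>0: rL\subseteq K\}.$$
Every measure that we consider has a density. By Borell's theorem \cite{Bo}, such a measure is log-concave exactly when it has a log-concave density, and we always take the upper semicontinuous version of that density. We put $x_\pm=\max\{\pm x,0\}$ and denote by
$$G_n(x)=\frac1{(n-1)!}\int_0^{x_+}z^{n-1}e^{-z}\,dz$$
the distribution function of a sum of $n$ independent standard exponential variables.

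The Busemann--Petty problem \cite{BP} asks whether a symmetric convex body with smaller central hyperplane sections has smaller volume. This is so precisely when $n\le4$ (see \cite{GKS, Zh} and the references there), and Zvavitch \cite{Z1} obtained the same answer for all even, continuous, positive densities. V.~Milman proposed to compare the Gaussian measures of the sections of all dilates of the two bodies. In his study of that problem, Zvavitch \cite{Z2} found that dilates can force an inclusion when the body with smaller sections is a Euclidean ball.

Lafi and Zvavitch \cite[Theorem 2]{LZ1} extended this phenomenon as follows. Let $\mu$ be a probability measure with density $e^{-\phi(\|x\|_L)}$, where $\phi:[0,\infty)\to[0,\infty)$ is increasing and convex. If
\begin{equation}\label{comp}
\mu(tL)\le\mu(tK)
\end{equation}
for all large $t$, then $L\subseteq K$. (Their statement has $RL$ in place of $L$, which amounts to rescaling $K$.) In \cite{LZ2} they refined the underlying large deviation estimates and proved an analog for mixed measures, for densities of the same form. Both comparison theorems use all large $t$, a convex $\phi$, and a density that depends only on $\|x\|_L$. We examine these three assumptions in turn.

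\begin{ques}\label{q1}
How small can $r(K,L)$ be if \eqref{comp} is known for one value of $t$?
\end{ques}

Write $\mu(tL)=1-e^{-\ell}$. In Section \ref{single} we find, for every $n$ and $\ell$, the exact answer $\kappa_n(\ell)$ for log-concave densities $e^{-\phi(\|x\|_L)}$. In Section \ref{general} we allow any even log-concave probability density of which $tL$ is a superlevel set. We prove that in both settings the optimal constant lies between
$$\frac{\ell-\varepsilon(\ell)}{\tau}\quad\text{and}\quad\frac{\ell}{\tau},\qquad\text{where } G_n(\tau)=1-e^{-\ell}.$$
Here $\varepsilon(\ell)$ is explicit, does not depend on $n$, and tends to zero as $\ell\to\infty$. For fixed $n$ both optimal constants are therefore
$$1-\frac{(n-1)\ln \ell-\ln (n-1)!+o(1)}{\ell},\qquad \ell\to\infty .$$
In particular, one sequence $t_j\to\infty$ suffices in the theorem of Lafi and Zvavitch.

For general log-concave measures, the closest earlier result known to us is due to Fresen \cite[Theorem 3]{Fr}. For a fixed continuous, positive, log-concave density, it says that the logarithmic Hausdorff distance between the floating body and the superlevel set of level $\delta$ tends to $1$ as $\delta\to0$. The convergence of our constants to $1$ is a fact of the same kind. What we add is an asymptotically sharp bound that is uniform over all even log-concave measures and explicit in the dimension.

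\begin{ques}\label{q2}
For which $\mu$ and $L$ does \eqref{comp}, assumed for all large $t$, imply $L\subseteq K$?
\end{ques}

In Section \ref{general} we answer this for all even log-concave probability measures with unbounded support and all $L$. The condition is that $L$ be the closed convex hull of the limit shapes of the superlevel sets, each inscribed in $L$. (For bounded support, \eqref{comp} holds for every $K$ once $t$ is large.)

In Section \ref{heavy} we answer Question \ref{q2} for all probability densities of the form $w(\|x\|_L)$, with no concavity, monotonicity or continuity of $w$. We also show that if such a measure has unbounded support and a finite moment of order $\alpha>0$, then \eqref{comp} for all large $t$ gives the sharp bound
$$r(K,L)\ge\prod_{k=1}^{n-1}\Big(\frac{k}{k+\alpha}\Big)^{1/\alpha}.$$

Section \ref{BPsec} returns to sections. By \cite[Theorem 3]{LZ1}, the Busemann--Petty problem with dilates has counterexamples for $n\ge5$, which leaves a quantitative question.

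\begin{ques}\label{q3}
Does a comparison of the sections of all dilates give a better bound for $\mu(K)/\mu(L)$ than a comparison of the sections of $K$ and $L$ alone?
\end{ques}

For the class of all even, continuous, positive densities we prove that the two optimal bounds are equal in every dimension. By results of Koldobsky and Zvavitch \cite{KZ1, KZ2}, both are then of order $\sqrt n$.

\section{The case of a single dilate}\label{single}

Fix $\ell>0$, put $p=1-e^{-\ell}$, and define $\tau=\tau_n(\ell)$ by $G_n(\tau)=p$. We will work with functions $w\ge0$ on $(0,\infty)$ that satisfy
\begin{equation}\label{mass}
\int_0^1z^{n-1}w(z)\,dz=p,\qquad \int_1^\infty z^{n-1}w(z)\,dz=1-p.
\end{equation}
For $\lambda\ge0$ we look for such a function of the form
$$w_\lambda(z)=c_\lambda e^{-\lambda z}\mathbf 1_{\{z<b_\lambda\}},\qquad c_\lambda>0,\quad b_\lambda\in(1,\infty].$$
The first equation determines $c_\lambda$. The second has a solution $b_\lambda$, necessarily unique, exactly when $G_n(\lambda)\le p$, that is, when $\lambda\le\tau$. At the endpoint, $w_\tau(z)=\tau^ne^{-\tau z}/(n-1)!$.

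For $\lambda\in[0,\tau]$ let $r_\lambda\in(0,1)$ be the solution of
$$\int_{r}^\infty(z-r)^{n-1}w_\lambda(z)\,dz=e^{-\ell}.$$
It exists and is unique, since on $[0,1]$ the left side decreases continuously and strictly from $1$ to a value less than $e^{-\ell}$. Direct integration gives $r_\tau=\ell/\tau$. Set
$$\kappa_n(\ell)=\inf_{0\le\lambda\le\tau}r_\lambda\le\frac\ell\tau .$$

\begin{theorem}\label{thm1}
Let $K,L\subset\R^n$ be symmetric convex bodies and let $\mu$ be a probability measure with density $e^{-\phi(\|x\|_L)}$, where $\phi:[0,\infty)\to\R$ is nondecreasing and convex. If
$$\mu(tK)\ge\mu(tL)=1-e^{-\ell}$$
for some $t>0$, then $\kappa_n(\ell)L\subseteq K$. For every $n\ge2$ and $\ell>0$ the constant $\kappa_n(\ell)$ is the largest possible, already for $L=B_1^n$ and strictly increasing $\phi$.
\end{theorem}

The proof combines a geometric lemma with a one-dimensional one. The first is a sharp form of the estimate by a plank and a pyramid used in \cite{LZ1}.

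\begin{lemma}\label{lem1}
Let $r=r(K,L)$. There are $u\in\R^n$ and $v\in L$ such that
\begin{equation}\label{plank}
\langle v,u\rangle=1,\qquad K\subseteq\{x:|\langle x,u\rangle|\le r\}.
\end{equation}
Moreover, for every nonincreasing function $w\ge 0$ on $(0,\infty)$,
\begin{equation}\label{cap}
\int_{K^c}w(\|x\|_L)\,dx\ge n|L|\int_r^\infty(z-r)^{n-1}w(z)\,dz .
\end{equation}
Equality holds if $L=B_1^n$ and $K$ is replaced by the plank $\{|x_1|\le r\}$.
\end{lemma}

\begin{proof}
We have $r=\min_{u\ne0} h_K(u)/h_L(u)$. Take a minimizer $u$ with $h_L(u)=1$ and a point $v\in L$ with $\langle v,u\rangle=1$. This gives \eqref{plank}.

Let $L_+=\{y\in L:\langle y,u\rangle>0\}$. For $z>r$ the two sets $\pm(rv+(z-r)L_+)$ are disjoint and lie in $zL\setminus K$. Hence
$$|zL\setminus K|\ge(z-r)_+^n|L|,\qquad z>0.$$
This is \eqref{cap} for the indicator of $(0,z]$, and integration over the superlevel sets of $w$ gives the general case. For $L=B_1^n$ and $u=v=(1,0,\dots,0)$, the two sets fill $zL\cap\{|x_1|>r\}$, so equality holds.
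\end{proof}

We will use the following crossing principle. Suppose that $g$ has integral zero over an interval $J$, that $g\le0$ to the left of a point $z_0$, and that $g\ge0$ to its right. Then $\int_J\psi g\ge0$ for every bounded nondecreasing $\psi$. Indeed, $(\psi-\psi(z_0))g\ge0$ if $z_0$ is interior to $J$, and $g=0$ almost everywhere otherwise. Reductions to log-affine densities, such as the next lemma, are a classical device; compare \cite{FG}.

\begin{lemma}\label{lem2}
Let $w$ be a nonincreasing log-concave function on $(0,\infty)$ that satisfies \eqref{mass}. There is $\lambda\in[0,\tau]$ such that $w_\lambda(1)=w(1)$ and
$$\int_J\psi(z)z^{n-1}\big(w(z)-w_\lambda(z)\big)\,dz\ge0$$
whenever $J$ is $(0,1)$ or $(1,\infty)$ and $\psi$ is bounded and nondecreasing on $J$.
\end{lemma}

\begin{proof}
Since $p<1$, the function $w$ is positive near $1$. Let $-\lambda_1\le0$ be the left derivative of $\ln w$ at $1$. Then $w(z)\le w(1)e^{\lambda_1(1-z)}$ for all $z>0$, while $w(z)\ge w(1)$ for $z\le1$. By continuity, some $\lambda\in[0,\lambda_1]$ satisfies
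$$\int_0^1z^{n-1}w(1)e^{\lambda(1-z)}\,dz=p.$$
For $z\ge1$ we have $w(z)\le w(1)e^{\lambda(1-z)}$. So the function $w(1)e^{\lambda(1-z)}$ can be truncated at a point of $(1,\infty]$ to satisfy \eqref{mass}. Thus $\lambda\le\tau$, and the truncated function is $w_\lambda$.

On $(1,\infty)$ the difference $w-w_\lambda$ is nonpositive before $b_\lambda$ and nonnegative after it. On $(0,1]$ the function $\ln(w/w_\lambda)$ is concave and vanishes at $1$, so the set where it is nonnegative is an interval with right endpoint $1$. In view of \eqref{mass}, the crossing principle applies on both intervals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Replacing $K$, $L$, $\phi(z)$ by $tK$, $tL$, $\phi(tz)$, we reduce to $t=1$. Then $w=n|L|e^{-\phi}$ satisfies \eqref{mass}. Let $r=r(K,L)$. Apply Lemma \ref{lem1}, and then Lemma \ref{lem2} on both intervals with $\psi(z)=(1-r/z)_+^{n-1}$:
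$$e^{-\ell}\ge\mu(K^c)\ge\int_r^\infty(z-r)^{n-1}w(z)\,dz\ge\int_r^\infty(z-r)^{n-1}w_\lambda(z)\,dz .$$
Hence $r\ge r_\lambda\ge\kappa_n(\ell)$.

For sharpness, let $r>\kappa_n(\ell)$ and choose $\lambda$ with $r>r_\lambda$. Take $L=B_1^n$ and let $\mu_0$ have density $w_\lambda(\|x\|_L)/(n|L|)$. Then $\mu_0(L)=p$, and $\mu_0(\{|x_1|\le r\})>p$ by the equality case of Lemma \ref{lem1}. So for large $M$ the box
\begin{equation}\label{box}
K=[-r,r]\times[-M,M]^{n-1}
\end{equation}
satisfies $\mu_0(K)>p$ and $r(K,L)=r$.

It remains to replace $\mu_0$ by an admissible measure. Let $\mu_j$ be the probability measure with density $e^{-\phi_j(\|x\|_L)}$, where
$$\phi_j(z)=(\lambda+1/j)z+j(z-b_\lambda)_++\mathrm{const}.$$
The function $\phi_j$ is convex and strictly increasing. Since $\lambda>0$ or $b_\lambda<\infty$, dominated convergence shows that $\mu_j\to\mu_0$ in total variation. Define $t_j$ by $\mu_j(t_jL)=p$. As $\mu_0(tL)$ increases strictly near $t=1$, we get $t_j\to1$. Therefore $\mu_j(t_jK)\to\mu_0(K)>p$, and for large $j$ the hypothesis of the theorem holds with $r(K,L)=r$.
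\end{proof}

\section{The case of general log-concave measures}\label{general}

Here $\mu$ is a probability measure with an even log-concave density $f$. The superlevel sets of $f$ need not be homothetic, and they take over the role of the dilates of $L$. We keep the notation $\tau=\tau_n(\ell)$ and put
$$\varepsilon(\ell)=\ln\frac{1+\ell}{\ell-\ln(1+\ell)}.$$
Note that $\varepsilon(\ell)=O(\ell^{-1}\ln\ell)$ as $\ell\to\infty$.

\begin{theorem}\label{thm2}
Let $\mu$ be a probability measure with an even log-concave density $f$. Let $L=\{f\ge a\}$, $a>0$, and assume that $\mu(L)=1-e^{-\ell}$ with $0<\ell<\infty$. Every symmetric convex body $K$ with $r=r(K,L)<1$ satisfies
\begin{equation}\label{tail}
\mu(K^c)\ge e^{-r\tau}\,G_n\big((1-r)\tau\big).
\end{equation}
Every symmetric convex body $K$ with $\mu(K)\ge\mu(L)$ satisfies
\begin{equation}\label{inr}
r(K,L)\ge\frac{\ell-\varepsilon(\ell)}{\tau}.
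\end{equation}
For no $n$ and $\ell$ can the right side of \eqref{inr} be replaced by a number greater than $\ell/\tau$.
\end{theorem}

The error term is independent of the dimension because of the following lemma. It rests on the known fact that gaps between quantiles of the gamma distribution grow with the shape parameter \cite{SM}. We include the short argument for the case we need.

\begin{lemma}\label{lem3}
For all $n\ge2$ and $\ell>0$ we have $\tau>\ell$ and $G_n(\tau-\ell)\ge e^{-\varepsilon(\ell)}$.
\end{lemma}

\begin{proof}
Integration by parts turns the definition of $\tau$ into
\begin{equation}\label{tau}
\tau=\ell+\ln\sum_{k=0}^{n-1}\frac{\tau^k}{k!},
\end{equation}
so $\tau>\ell$. Let $G_2^{-1}:[0,1)\to[0,\infty)$ be the inverse of $G_2$ and put $I=G_2'\circ G_2^{-1}$. This function is concave, because $I'(G_2(x))=1/x-1$ for $x>0$. Also $G_2'=I\circ G_2$ on all of $\R$.

Let $S$ be a sum of $n-2$ independent standard exponential variables, so that $G_n(x)=\E G_2(x-S)$. By Jensen's inequality,
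$$G_n'(x)=\E I(G_2(x-S))\le I(G_n(x)).$$
Thus $H=G_2^{-1}\circ G_n$ satisfies $H'\le1$ on $(0,\infty)$. Since $H(\tau)=\tau_2(\ell)$, formula \eqref{tau} with $n=2$ gives
$$H(\tau-\ell)\ge\tau_2(\ell)-\ell=\ln(1+\tau_2(\ell))\ge\ln(1+\ell).$$
Hence $G_n(\tau-\ell)\ge G_2(\ln(1+\ell))=e^{-\varepsilon(\ell)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The set $L$ is a symmetric convex body. After a dilation of $\R^n$ we may assume that $n|L|=1$. We rearrange $f$ so that its superlevel sets become dilates of $L$. For $z>0$ let
$$w(z)=\sup\{y>0:|\{f\ge y\}|\ge|zL|\},\qquad\sup\emptyset=0.$$
For $y>0$ we have $w(z)\ge y$ if and only if $|zL|\le|\{f\ge y\}|$. The function $w$ is nonincreasing. It is log-concave by the Brunn--Minkowski inequality and the inclusion
$$\{f\ge y_0^{1-s}y_1^s\}\supseteq(1-s)\{f\ge y_0\}+s\{f\ge y_1\},\qquad 0<s<1.$$

The functions $f$ and $w(\|\cdot\|_L)$ are equimeasurable on $\R^n$. They are also equimeasurable on $L$, since each of their superlevel sets either contains $L$ or is contained in it. In particular, $w$ satisfies \eqref{mass}. The closed superlevel set $\{f\ge w(1)\}$ has volume at least $|L|$, so it contains $L$.

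Take $u,v$ from \eqref{plank} and let $L_+=\{y\in L:\langle y,u\rangle>0\}$. The sets $\pm(rv+(1-r)L_+)$ are disjoint and lie in $K^c$. Using evenness, log-concavity and $f(v)\ge w(1)$, we obtain
\begin{align}
\mu(K^c)&\ge2(1-r)^n\int_{L_+}f(rv+(1-r)y)\,dy\ge(1-r)^nw(1)^r\int_Lf(y)^{1-r}\,dy\nonumber\\
&=(1-r)^nw(1)^r\int_0^1z^{n-1}w(z)^{1-r}\,dz.\label{homothety}
\end{align}

Choose $\lambda$ by Lemma \ref{lem2}. Since $x\mapsto x^{1-r}$ is concave,
$$w^{1-r}-w_\lambda^{1-r}\ge(1-r)w^{-r}(w-w_\lambda)\quad\text{on }(0,1).$$
The function $\psi=w^{-r}$ is bounded and nondecreasing on $(0,1)$. By Lemma \ref{lem2}, the last integral in \eqref{homothety} therefore does not increase when $w$ is replaced by $w_\lambda$. Since $w(1)=w_\lambda(1)$ and $\lambda\le\tau$,
\begin{align*}
\mu(K^c)&\ge(1-r)^n\int_0^1e^{-r\lambda(1-z)}z^{n-1}w_\lambda(z)\,dz\\
&\ge(1-r)^n\int_0^1e^{-r\tau(1-z)}z^{n-1}w_\lambda(z)\,dz\\
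&\ge(1-r)^n\int_0^1e^{-r\tau(1-z)}z^{n-1}w_\tau(z)\,dz
=e^{-r\tau}G_n\big((1-r)\tau\big).
\end{align*}
The third inequality is the crossing principle: both $w_\lambda$ and $w_\tau$ satisfy \eqref{mass}, and $w_\lambda/w_\tau$ is nondecreasing on $(0,1)$. This proves \eqref{tail}.

Now suppose that $\mu(K)\ge\mu(L)$ and let $r=r(K,L)$. If $r\tau\ge\ell$, then \eqref{inr} holds. Otherwise $r<1$ and $(1-r)\tau>\tau-\ell$. Then \eqref{tail} and Lemma \ref{lem3} give $e^{-\ell}\ge e^{-r\tau-\varepsilon(\ell)}$, which is \eqref{inr}.

Finally, in the sharpness examples for Theorem \ref{thm1} the body $t_jL$ is a superlevel set of the density of $\mu_j$. So the best constant in \eqref{inr} is at most $\kappa_n(\ell)\le\ell/\tau$.
\end{proof}

\begin{corollary}\label{cor}
Let $\kappa$ denote either $\kappa_n(\ell)$ or the best constant in \eqref{inr}. Then $\ell-\varepsilon(\ell)\le\kappa\tau\le\ell$. For fixed $n$,
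$$\kappa=1-\frac{(n-1)\ln\ell-\ln(n-1)!+o(1)}{\ell},\qquad\ell\to\infty.$$
If $\ell=an$ with $a>0$ fixed and $n\to\infty$, then $\kappa\to a/x$, where $x>1$ solves $x-1-\ln x=a$.
\end{corollary}

\begin{proof}
The two-sided bound follows from \eqref{inr} and the last paragraph of the preceding proof. For fixed $n$, formula \eqref{tau} gives first $\tau/\ell\to1$, and then $\tau=\ell+(n-1)\ln\ell-\ln(n-1)!+o(1)$. For $\ell=an$, we use Cram\'er's theorem for exponential variables: $-\frac1n\ln(1-G_n(ny))\to y-1-\ln y$ for every $y>1$. It gives $\tau/n\to x$.
\end{proof}

We turn to Question \ref{q2}. Assume that $\mu$ has unbounded support, and let $L$ be any symmetric convex body. For $s>0$ put
$$A_s=\{f\ge e^{-s}f(0)\},\qquad R(s)=\max_{x\in A_s}\|x\|_L,\qquad \widetilde A_s=\frac{A_s}{R(s)}\subseteq L.$$
Let $\mathcal S$ be the family of all Hausdorff limits of sequences $\widetilde A_{s_j}$ with $s_j\to\infty$. By Blaschke's selection theorem it is a nonempty family of symmetric compact convex sets. Let $L^{\cup}$ be the closed convex hull of their union, and let $L^{\cap}$ be their intersection.

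\begin{theorem}\label{thm3}
Let $\mu$ be a probability measure with an even log-concave density and unbounded support, and let $L$ be a symmetric convex body.
\begin{enumerate}
\item[(a)] The intersection of all symmetric convex bodies $K$ that satisfy \eqref{comp} for all large $t$ is $L^\cup$. Thus they all contain $L$ if and only if $L^\cup=L$.
\item[(b)] The intersection of all symmetric convex bodies $K$ that satisfy \eqref{comp} for an unbounded set of $t$ is $L^\cap$. Thus they all contain $L$ if and only if $\widetilde A_s\to L$ as $s\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Log-concavity gives $A_s\subseteq A_{s'}\subseteq(s'/s)A_s$ for $s<s'$, so $R$ is continuous and nondecreasing. Since the support is unbounded, $R(s)\to\infty$ and $\mu(A_s)<1$. Also $\mu(A_s)\to1$. By Theorem \ref{thm2} and Corollary \ref{cor}, there is a function $\delta(s)\to1$ such that, for every symmetric convex body $C$,
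\begin{equation}\label{level}
\mu(C)\ge\mu(A_s)\quad\Longrightarrow\quad r(C,A_s)\ge\delta(s).
\end{equation}
For large $s$ this has two consequences.

(i) If \eqref{comp} holds at $t=R(s)$, then $\delta(s)\widetilde A_s\subseteq K$. Indeed, $A_s\subseteq tL$, so \eqref{level} applies to $C=tK$.

(ii) If $0<\theta<\delta(s)$ and $\widetilde A_s\subseteq\theta K$, then \eqref{comp} holds at $t=\theta R(s)$. Indeed, $r(tL,A_s)=\theta$ and $A_s\subseteq tK$, so \eqref{level} gives $\mu(tL)<\mu(A_s)\le\mu(tK)$.

If \eqref{comp} holds for all large $t$, then by (i) the body $K$ contains every member of $\mathcal S$, and hence $L^\cup$. Conversely, fix $\eta>0$. By Blaschke's theorem, $\widetilde A_s\subseteq L^\cup+\eta B_2^n$ for all large $s$. By (ii) with $\theta=1/(1+\eta)$ and the continuity of $R$, the body $K=(1+\eta)(L^\cup+\eta B_2^n)$ satisfies \eqref{comp} for all large $t$. Intersecting over $\eta$ proves (a).

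Suppose that \eqref{comp} holds along $t_j\to\infty$. For large $j$ write $t_j=R(s_j)$, so that $s_j\to\infty$. By (i) and Blaschke's theorem, $K$ contains some member of $\mathcal S$, and hence $L^\cap$. Conversely, for $A\in\mathcal S$ and $\eta>0$, the body $(1+\eta)(A+\eta B_2^n)$ satisfies \eqref{comp} for an unbounded set of $t$, by (ii). The intersection of these bodies is $L^\cap$. Finally, $L^\cap=L$ means that $\mathcal S=\{L\}$, that is, $\widetilde A_s\to L$.
\end{proof}

\begin{remark}
For the densities of \cite{LZ1} we have $\widetilde A_s=L$ for every $s$. Theorem \ref{thm3} shows that only the limit shapes matter. For example, the inclusion theorem holds with $L=B_2^n$ for the density proportional to $e^{-|x|^2-|x_1|}$, which is not rotation invariant. It holds with $L=B_1^n$ for the density proportional to $\prod_i(\cosh x_i)^{-1}$.
\end{remark}

\section{The cases where the density is not log-concave}\label{heavy}

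In this section $\mu$ is a probability measure with density $w(\|x\|_L)$, where $w\ge0$ is only assumed to be Borel measurable. For $\alpha>0$ let
$$c_{n,\alpha}=\Big(\frac{\Gamma(\alpha+1)\Gamma(n)}{\Gamma(n+\alpha)}\Big)^{1/\alpha}=\prod_{k=1}^{n-1}\Big(\frac k{k+\alpha}\Big)^{1/\alpha}.$$

\begin{theorem}\label{thm4}
Let $K,L$ be symmetric convex bodies, and let $\mu$ be a probability measure with density $w(\|x\|_L)$ and unbounded support. Assume that, for some $\alpha>0$,
\begin{equation}\label{moment}
\liminf_{t\to\infty}t^\alpha\mu((tL)^c)=0,
\end{equation}
as is the case when $\int|x|^\alpha d\mu<\infty$. If \eqref{comp} holds for all large $t$, then $c_{n,\alpha}L\subseteq K$. For all $n\ge2$ and $\alpha>0$ the constant is the largest possible, even among measures with a finite moment of order $\alpha$.
\end{theorem}

Since $c_{n,\alpha}\to1$ as $\alpha\to\infty$, the convexity of $\phi$ in \cite[Theorem 2]{LZ1} can be replaced by the finiteness of all moments.

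Let $X$ have law $\mu$, and put $N=\|X\|_L$ and $\Theta=X/N$. By integration in polar coordinates, $N$ and $\Theta$ are independent, and the law of $\Theta$ is the normalized cone measure on $\partial L$. This law does not depend on $w$, has no atoms, and charges every nonempty relatively open subset of $\partial L$. Put
$$Y=\|\Theta\|_K,\qquad T(t)=\mu((tL)^c)=\PP(N>t).$$
Then $\|X\|_K=NY$, so $\mu((tK)^c)=\E T(t/Y)$. The next lemma is an analytic version of the classical Cram\'er--Lundberg estimate for ruin probabilities.

\begin{lemma}\label{lem4}
Under the assumptions of Theorem \ref{thm4}, if \eqref{comp} holds for all $t\ge t_0>0$, then $\E Y^\alpha\le1$.
\end{lemma}

\begin{proof}
Choose $M>1$ with $Y\le M$. Let $c=(t_0/M)^\alpha T(t_0)$, which is positive since the support is unbounded. The function
$$D(t)=ct^{-\alpha}-T(t)$$
is continuous, is nonpositive on $[t_0/M,t_0]$, and tends to zero at infinity. By \eqref{moment} it is positive at some point beyond $t_0$. So its maximum over $[t_0/M,\infty)$ is attained at some $t_1>t_0$. By \eqref{comp} we have $\E T(t_1/Y)\le T(t_1)$, and hence
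$$D(t_1)\ge\E D(t_1/Y)\ge ct_1^{-\alpha}\,\E Y^\alpha-T(t_1)=D(t_1)+ct_1^{-\alpha}(\E Y^\alpha-1).$$
This gives $\E Y^\alpha\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $r=r(K,L)$. We bound $\E Y^\alpha$ from below; the bound is a form of Berwald's inequality \cite{Be}. Let $Z$ have density $e^{-\|x\|_L}/(n!|L|)$. Lemma \ref{lem1}, applied to $tK$, gives $\PP(\|Z\|_K>t)\ge e^{-rt}$ for all $t>0$. The variable $\|Z\|_L$ has distribution function $G_n$, so
$$\frac{\Gamma(n+\alpha)}{\Gamma(n)}\,\E Y^\alpha=\E\|Z\|_K^\alpha\ge\int_0^\infty\alpha t^{\alpha-1}e^{-rt}\,dt=\frac{\Gamma(\alpha+1)}{r^\alpha}.$$
Lemma \ref{lem4} now yields $r\ge c_{n,\alpha}$.

For sharpness, let $r>c_{n,\alpha}$ and choose $\beta>\alpha$ with $r>c_{n,\beta}$. Take $L=B_1^n$. Then $|Z_1|$ is a standard exponential variable, so $\E|\Theta_1|^\beta=c_{n,\beta}^\beta$. For the box $K$ in \eqref{box}, $Y$ tends to $|\Theta_1|/r$ uniformly as $M\to\infty$. Fix $M\ge r$ so large that $\E Y^\beta<1$.

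Let $w(z)$ be proportional to $(1+z)^{-n-\beta}$. The measure $\mu$ then has a finite moment of order $\alpha$, and $t^\beta T(t)$ has a finite positive limit. Since $Y$ is bounded and bounded away from zero,
$$\frac{\mu((tK)^c)}{\mu((tL)^c)}=\frac{\E T(t/Y)}{T(t)}\longrightarrow\E Y^\beta<1.$$
Thus \eqref{comp} holds for all large $t$, while $r(K,L)=r$.
\end{proof}

The exact condition for the full inclusion compares the measures of adjacent shells.

\begin{theorem}\label{thm5}
Let $L$ be a symmetric convex body and let $\mu$ be a probability measure with density $w(\|x\|_L)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every symmetric convex body $K$ that satisfies \eqref{comp} for all large $t$ contains $L$.
\item[(b)] For every $M>1$ there are arbitrarily large $t$ such that
$$\mu\big(tL\setminus\tfrac t2L\big)>M\mu(MtL\setminus tL).$$
\end{enumerate}
\end{theorem}

\begin{proof}
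Let $\nu$ be the law of $N$. Subtracting $\mu(tK\cap tL)$ from both sides, we rewrite \eqref{comp} as
\begin{equation}\label{balance}
\PP(t/Y<N\le t)\le\PP(t<N\le t/Y).
\end{equation}

Suppose that (a) fails for a body $K$. Since $L\not\subseteq K$, there is $\theta\in(0,1)$ with $\eta=\PP(Y\ge1/\theta)>0$. Choose $M>1$ with $Y\ge1/M$. By \eqref{balance} and independence,
$$\eta\,\nu((\theta t,t])\le\nu((t,Mt])$$
for all large $t$. Fix $k$ with $\theta^k\le1/2$. Applying the last inequality at $\theta^jt$, we get for large $t$
$$\nu((\theta^{j+1}t,Mt])\le(1+1/\eta)\,\nu((\theta^jt,Mt]),\qquad 0\le j<k.$$
Hence $\nu((t/2,t])\le(1+1/\eta)^k\nu((t,Mt])$ for all large $t$. So (b) fails for the number $\max\{M,(1+1/\eta)^k\}$.

Conversely, suppose that (b) fails for some $M$, so that $\nu((t/2,t])\le M\nu((t,Mt])$ for all large $t$. Let $v$ be a point of $L$ farthest from the origin and put $u=v/|v|^2$. Then $|\langle x,u\rangle|<1$ on $L\setminus\{\pm v\}$. For $1/2\le r<1$ the body
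$$K=ML\cap\{x:|\langle x,u\rangle|\le r\}$$
does not contain $v$, and $Y=\max\{1/M,|\langle\Theta,u\rangle|/r\}\le2$. Therefore
\begin{align*}
\PP(t/Y<N\le t)&\le\PP\big(|\langle\Theta,u\rangle|>r\big)\,\nu((t/2,t]),\\
\PP(t<N\le t/Y)&\ge\PP\big(|\langle\Theta,u\rangle|\le\tfrac1{2M}\big)\,\nu((t,Mt]).
\end{align*}
The probability on the right of the first line tends to zero as $r\to1$. The one on the right of the second line is positive, because $n\ge2$, and does not depend on $r$. So for $r$ close to $1$, inequality \eqref{balance} holds for all large $t$, and (a) fails.
\end{proof}

\begin{remark}
The measure $\nu$ has density proportional to $z^{n-1}w(z)$. Condition (b) thus depends only on $w$ and $n$, and not on the shape of $L$.
\end{remark}

\section{A Busemann--Petty type problem}\label{BPsec}

We finish with Question \ref{q3}. For an even, continuous, positive function $f$ on $\R^n$ and symmetric convex bodies $K,L$, consider the condition
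\begin{equation}\label{sections}
\int_{tK\cap\xi^\perp}f\le\int_{tL\cap\xi^\perp}f\qquad\text{for all }\xi\in\Sph,
\end{equation}
where $\xi^\perp=\{x:\langle x,\xi\rangle=0\}$. Let $\mathcal C_n$ be the supremum of $\int_Kf\big/\int_Lf$ over all triples $(f,K,L)$ that satisfy \eqref{sections} for $t=1$. Let $\mathcal D_n$ be the same supremum over the triples that satisfy \eqref{sections} for every $t>0$.

\begin{theorem}\label{thm6}
For every $n\ge2$ we have $\mathcal D_n=\mathcal C_n$. This remains true if $f$ is required to be a probability density in the definition of $\mathcal D_n$.
\end{theorem}

The perturbation of radial functions below follows the standard construction of counterexamples in \cite{Lu, Z1}. The last step adapts the comparison used in \cite[Section 4]{LZ1}.

\begin{proof}
Clearly $1\le\mathcal D_n\le\mathcal C_n$. Let $1<d<\mathcal C_n$, and take a triple $(f_0,K_0,L_0)$ that satisfies \eqref{sections} for $t=1$ and has $\int_{K_0}f_0>d\int_{L_0}f_0$. The even continuous function
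$$h(\theta)=\int_{\rho_{L_0}(\theta)}^{\rho_{K_0}(\theta)}z^{n-2}f_0(z\theta)\,dz,\qquad\theta\in\Sph,$$
satisfies, by polar coordinates in $\xi^\perp$,
\begin{equation}\label{radon}
\int_{\Sph\cap\xi^\perp}h\le0\qquad\text{for all }\xi\in\Sph.
\end{equation}
Since $d>1$, polar coordinates in $\R^n$ give
$$\int_{\Sph}\rho_{K_0}h_+\ge\int_{K_0\setminus L_0}f_0>d\int_{L_0\setminus K_0}f_0\ge d\int_{\Sph}\rho_{K_0}h_-.$$

Replace $h$ by a smaller, uniformly close, smooth even function, still denoted by $h$. This preserves \eqref{radon}. Approximate $K_0$ by a symmetric convex body $K$ with smooth boundary and positive curvature. For small $\eta>0$ the equation
$$\rho_L^{n-1}=\rho_K^{n-1}-\eta h$$
defines a symmetric convex body $L$, because positive curvature survives small $C^2$ perturbations. If the approximations are close enough and $\eta$ is small enough, then
\begin{equation}\label{gap}
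\int_{\Sph}\rho_Kh_+>d\int_{\Sph}\rho_Lh_-.
\end{equation}

Write $a=\rho_K^{n-1}$ and $b=\rho_L^{n-1}$. For an integer $k\ge1$ let $\beta=k(n-1)$ and
$$g_k=\Big(\eta\sum_{j=0}^{k-1}a^jb^{k-1-j}\Big)^{-1},\qquad f_k(z\theta)=\beta z^{\beta-n+1}g_k(\theta).$$
The function $f_k$ is even, continuous and nonnegative on $\R^n$, and $f_1$ is a positive constant. Since $g_k(a^k-b^k)=h$, we obtain from \eqref{radon} that
\begin{equation}\label{homog}
\int_{tK\cap\xi^\perp}f_k-\int_{tL\cap\xi^\perp}f_k=t^\beta\int_{\Sph\cap\xi^\perp}h\le0
\end{equation}
for all $t$, $\xi$ and $k$. As $k\to\infty$,
$$g_ka^k=\frac{a}{\eta\sum_{j=0}^{k-1}(b/a)^j}\ \downarrow\ \frac{(a-b)_+}{\eta}=h_+,$$
and likewise $g_kb^k\downarrow h_-$. Therefore
$$\int_Kf_k=\frac{\beta}{\beta+1}\int_{\Sph}\rho_Kg_ka^k\to\int_{\Sph}\rho_Kh_+,\qquad\int_Lf_k\to\int_{\Sph}\rho_Lh_- .$$
By \eqref{gap} we can fix $k$ with $\int_Kf_k>d\int_Lf_k$.

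For $\delta>0$ put $F=f_k+\delta f_1$ and $f(x)=F(x)e^{-\delta\|x\|_L}$. The function $f$ is even, continuous, positive and integrable. For small $\delta$ it satisfies $\int_Kf>d\int_Lf$. We have $f\le e^{-\delta t}F$ on $tK\setminus tL$ and $f\ge e^{-\delta t}F$ on $tL\setminus tK$. So by \eqref{homog},
$$\int_{tK\cap\xi^\perp}f-\int_{tL\cap\xi^\perp}f\le e^{-\delta t}\Big(\int_{tK\cap\xi^\perp}F-\int_{tL\cap\xi^\perp}F\Big)\le0$$
for all $t>0$ and $\xi\in\Sph$. Normalizing $f$ to be a probability density, we conclude that $\mathcal D_n\ge d$, also under that restriction.
\end{proof}

\begin{remark}
Koldobsky and Zvavitch proved that $\mathcal C_n\le\sqrt n$ \cite{KZ1}, and that $\mathcal C_n\ge c\sqrt n$ for an absolute constant $c>0$ \cite[Theorem 1.2]{KZ2}. Hence $c\sqrt n\le\mathcal D_n\le\sqrt n$, and the implication in \cite[Question 3]{LZ1} can fail by a factor of order $\sqrt n$. The densities constructed above need not be log-concave, and Theorem \ref{thm6} makes no claim about that smaller class.
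\end{remark}

\end{document}
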